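\documentclass[aps,a4paper,12pt]{revtex4}
\usepackage{amsmath,amssymb}

\parskip=\medskipamount
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{Kronecker's theorem for percolation clusters in three and more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}

We determine the positions of all peaks (atoms) in the spectral density of site and bond percolation on the lattice $\Z^d$, for every $d\ge 3$ and every occupation probability $0<q<1$. They are exactly the totally real algebraic integers all of whose conjugates lie in $(-2d,2d)$. Equivalently, each such number is an eigenvalue of a finite lattice cluster. For $d=1$ the same statement is Kronecker's theorem, which gives the Farey set of peaks in the ensemble of linear chains. The proof rests on a family of three-dimensional networks whose Green function is linear in a string of freely chosen digits. These networks turn an approximate eigenvalue into an exact one. The case $d=2$ remains open.

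\end{abstract}

\maketitle

\section{Introduction}

\subsection{Some notions about algebraic eigenvalues}

An algebraic integer is a root of a monic polynomial with integer coefficients. The roots of its minimal polynomial are its conjugates, and it is called totally real if all of them are real. If $\lambda$ is an eigenvalue of the adjacency matrix of a finite graph, then so are its conjugates. The eigenvalues of finite subgraphs of $\Z^d$ therefore belong to
\begin{equation}
{\cal K}_d=\{\text{totally real algebraic integers with all conjugates in }(-2d,2d)\}.
\end{equation}
Kronecker \cite{kron} proved that ${\cal K}_1$ consists of the numbers $2\cos\pi\alpha$ with rational $0<\alpha<1$. These are the eigenvalues of linear chains, so in one dimension every number allowed by arithmetic occurs. For $d\ge2$ the set ${\cal K}_d$ is much richer, and the union of these sets contains every totally real algebraic integer.

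Without geometric restrictions the converse question has been answered. Estes \cite{estes} proved Hoffman's conjecture \cite{hoff} that every totally real algebraic integer is an eigenvalue of a graph, and Salez \cite{salez} showed that the graph can be taken to be a tree. Neither construction bounds the vertex degrees or the growth of the graph, so neither places it in a given lattice. Stretching the edges to make room changes the eigenvalues.

\subsection{Peaks in the spectra of random clusters}

In a diluted system each type of finite cluster occurs with positive frequency, and each of its eigenvalues produces a $\delta$-peak in the spectral density. Avetisov, Krapivsky and Nechaev \cite{akn} analyzed these peaks for randomly cut linear chains, that is, for bond percolation on $\Z$. They found a hierarchy governed by Farey fractions (see also \cite{np}). Having dilute polymer solutions in mind, they suggested that number-theoretic structure is a general feature of the statistics of rare clusters. To make this precise for a given ensemble one must first know where the peaks are.

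For sparse Erd\H{o}s--R\'enyi graphs the peaks occupy all totally real algebraic integers \cite{salez}; general random trees are treated in \cite{salez2}. On lattices, the localized states responsible for the peaks were described by Kirkpatrick and Eggarter \cite{ke}. Chayes, Chayes, Franz, Sethna and Trugman \cite{ccfst} showed that the peaks are dense. Veseli\'c \cite{ves} identified them with the eigenvalues of finite clusters, so that they are algebraic integers. The continuous part of the spectral density is studied in \cite{bsv}. These works do not determine which algebraic integers carry a peak in a dimension $d\ge2$.

Here we show that for $d\ge3$ all of ${\cal K}_d$ does. The difficulty is that a single cluster must resonate exactly at arbitrarily many conjugate energies, although each site offers only a bounded number of choices. We construct side branches which fit into $\Z^3$ and whose Green function takes, up to a fixed factor, \emph{every} value of the field $\Q(\lambda^2)$ whose conjugates lie in a certain small box. Such a branch can remove a sufficiently small detuning exactly. Combined with long tubes, the same branches also make the detuning small.

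Section II defines the model and states the results. The side branches are built and placed in the lattice in Section III, and their values are found in Section IV. Section V assembles the cluster. Consequences and open questions are collected in the Discussion.

\section{The model}

Fix $0<q<1$. In bond percolation each edge of $\Z^d$ is retained independently with probability $q$. In site percolation each site is occupied independently with probability $q$, and an edge is retained when both its ends are occupied. Let $A$ be the adjacency operator of the retained edges on $\ell^2(\Z^d)$. The spectral density is the measure
\[
\mu(I)=\mathbb{E}\,\langle\delta_0,{\bf 1}_I(A)\,\delta_0\rangle ,
\]
and $\lambda$ is a \emph{peak} if $\mu(\{\lambda\})>0$.

\noindent{\bf Theorem 1.} \emph{Let $d\ge3$. A number is an eigenvalue of a finite induced subgraph of $\Z^d$ if and only if it belongs to ${\cal K}_d$. The same holds without the word ``induced''.}

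\noindent{\bf Theorem 2.} \emph{Let $d\ge3$ and $0<q<1$. For both site and bond percolation on $\Z^d$, the set of peaks is ${\cal K}_d$.}

Necessity in Theorem 1 is clear: a subgraph of a box with $L$ sites per side has spectral radius at most $2d\cos\frac{\pi}{L+1}$.

Theorem 2 follows from Theorem 1 by a known argument \cite{ves}, which we recall. If $\lambda\in{\cal K}_d$, take a connected finite induced subgraph with a $\lambda$-eigenvector that does not vanish at the origin. With positive probability it is the cluster of the origin, so $\lambda$ is a peak. Conversely, let $\lambda$ be a peak, let $\Pi={\bf 1}_{\{\lambda\}}(A)$, and let $\Lambda$ be a box with $L^d$ sites. The mean trace of ${\bf 1}_\Lambda\Pi$ is $\mu(\{\lambda\})L^d$, so in some configuration its rank is at least as large. For large $L$ this exceeds the number of boundary sites of $\Lambda$. Some eigenvector then vanishes on the boundary but not on the interior. Its restriction to the interior is an eigenvector of a finite subgraph, and $\lambda\in{\cal K}_d$.

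It remains to prove sufficiency in Theorem 1. We use signed graphs, whose edges have weights $\pm1$. The \emph{double cover} of a signed graph is the ordinary graph with vertices $(u,\pm)$ in which an edge $uv$ of sign $\chi$ gives the two edges joining $(u,\pm)$ to $(v,\pm\chi)$. Considering antisymmetric functions shows that every eigenvalue of the signed graph is an eigenvalue of the cover (see \cite{bl}).

For a finite rooted signed graph $H$, the Green function $g_H(z)$ is the diagonal entry of $(z-A_H)^{-1}$ at the root. Its poles are eigenvalues, and $zg_H(z)\in\Q(z^2)$ when $H$ is bipartite. Joining a new root to the roots of disjoint graphs $H_i$ gives
\begin{equation}
g(z)=\frac{1}{z-\sum_i g_{H_i}(z)}.
\label{rec}
\end{equation}
As in \cite{salez}, we produce a pole by studying the set of values that Green functions take at a fixed energy.

We write $p_k$ for the characteristic polynomial of the chain with $k$ vertices, so that $p_{-1}=0$, $p_0=1$, $p_{k+1}(z)=zp_k(z)-p_{k-1}(z)$, and
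\begin{equation}
p_{k-1}(\rho+\rho^{-1})=\frac{\rho^{k}-\rho^{-k}}{\rho-\rho^{-1}}.
\label{cheb}
\end{equation}

\section{Networks with a linear Green function}

Nothing in this section depends on the eigenvalue to be realized.

\subsection{General formalism: Stubs and junctions}

A \emph{network} is a finite connected rooted bipartite signed graph in which all degrees are at most 4 and the root has degree at most 2. Introduce variables $\tau$ and $\xi$ by
\begin{equation}
\tau=\xi+\xi^{-1}=\frac{z^2}{2}-2,
\label{xi}
\end{equation}
with $\xi\to0$ as $z\to\infty$. Encode a Green function $g$ by its \emph{reflection coefficient} $r$, defined through
\begin{equation}
zg=\frac{(1+\xi)(1-r)}{1-\xi r}.
\label{refl}
\end{equation}
All identities in this subsection and the next are identities of functions. Since $z^2=2(1+\xi)^2/\xi$, substitution shows that
\begin{equation}
g\mapsto\frac{1}{z-2g}\qquad\text{corresponds to}\qquad r\mapsto\xi r .
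\label{step}
\end{equation}

\noindent{\bf Lemma 1.} \emph{Let $\omega=\xi^m$ with $m\ge1$, or $\omega=-\xi^m$ with $m\ge2$. There is a network $S(\omega)$, called a stub, with reflection coefficient $\omega$ and at most four vertices at each distance from the root.}

\noindent{\it Proof.} Consider two operations on a network. A \emph{fork} joins a new root to the roots of two copies of it, and multiplies $r$ by $\xi$. A \emph{diamond} adds a new root and two middle vertices, each adjacent to the new and the old root. The symmetric combination of the middle vertices is coupled to both roots with weight $\sqrt2$. Thus a diamond applies \eqref{step} twice and multiplies $r$ by $\xi^2$.

A single vertex has $r=\xi$. The Green function of the complete bipartite graph $K_{2,3}$, rooted at a vertex of degree 2, is obtained by applying \eqref{step} twice to $g=2/z$. As $g=2/z$ corresponds to $r=-1$, this graph has $r=-\xi^2$. Starting from one of these two graphs, apply at most one fork and then the required number of diamonds. \hfill$\square$

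Given networks $H_1,H_2$ and a stub $S(\omega)$, define the \emph{junction} $J(H_1,H_2;\omega)$ as follows. Join a new root to the roots of $H_1$ and $H_2$ by positive edges. Join the root of the stub to the root of $H_1$ by a positive edge, and to the root of $H_2$ by a negative edge. The result is again a network. It is a discrete version of the hybrid junction of microwave circuits \cite{mdp}.

\noindent{\bf Lemma 2.} \emph{The reflection coefficients $r,r_1,r_2$ of $J(H_1,H_2;\omega),H_1,H_2$ satisfy}
\begin{equation}
\frac{1}{1-\omega r}=\frac12\left(\frac{1}{1-\xi\omega r_1}+\frac{1}{1-\xi\omega r_2}\right).
\label{junction}
\end{equation}

\noindent{\it Proof.} Let $g_0,g_1,g_2$ be the Green functions of $S(\omega),H_1,H_2$. Remove the new root and eliminate all vertices except the roots of $H_1$ and $H_2$. The Schur complement is ${\rm diag}(1/g_1,1/g_2)-g_0uu^{T}$ with $u=(1,-1)^T$. The entries of its inverse add up to
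\[
2\bar g=g_1+g_2+\frac{g_0(g_1-g_2)^2}{1-g_0(g_1+g_2)},
\]
and the junction has Green function $1/(z-2\bar g)$. The last formula is equivalent to
\begin{equation}
\frac{1}{1-2g_0\bar g}=\frac12\left(\frac{1}{1-2g_0g_1}+\frac{1}{1-2g_0g_2}\right).
\label{mean}
\end{equation}
These denominators tend to 1 as $z\to\infty$, so none vanishes identically. For a function $g'$ with reflection coefficient $r'$, Eq.~\eqref{refl} gives
\[
\frac{1}{1-2g_0g'}=\frac{1-\xi\omega}{1-\xi}\cdot\frac{1-\xi r'}{1-\xi\omega r'}
=\frac{1-\xi\omega}{1-\xi}\left(\frac1\omega+\frac{1-\omega^{-1}}{1-\xi\omega r'}\right).
\]
This is a nonconstant affine function of $1/(1-\xi\omega r')$, so the latter quantity is averaged in \eqref{mean} as well. By \eqref{step}, the coefficient of $\bar g$ is $r/\xi$. This gives \eqref{junction}. \hfill$\square$

\subsection{Combs}

The stub selects the coordinate in which the junction takes an average. By lengthening the stubs as we move away from the root, we can make a whole tree of junctions take one linear average.

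Let $c_m=\xi^m+\xi^{-m}$ and $s_m=p_{m-1}(\tau)$. Both are integer polynomials in $\tau$. Given integers $B\ge1$ and $W\ge B+2$, call
\begin{equation}
a=\sum_{k=B+2}^{W}2^{-k}D_k
\label{digits}
\end{equation}
a \emph{$(B,W)$-expansion} if each digit $D_k$ is a sum, possibly empty, of at most $B$ terms $\pm c_m$ with $0\le m\le W-k-3$.

\noindent{\bf Lemma 3.} \emph{For every $(B,W)$-expansion $a$ there is a network $H$, called a comb of width $B$, with}
\begin{equation}
zg_H(z)=1+\frac{s_{W-1}-a}{s_W}.
\label{comb}
\end{equation}
\emph{Moreover, there is a map $\varphi$ from the vertices of $H$ to $\{x\in\Z^3:0\le x_1\le B,\ x_2\ge1\}$ which sends the root to $(0,1,0)$, sends adjacent vertices to equal or adjacent points, and takes no value more than 20 times.}

\noindent{\it Proof.} Put $X=\xi^W$. For a network $H$ and $k\ge1$, define $a_k(H)$ by
\[
\frac{1}{1-\xi^kr_H}=\frac{1+Xa_k(H)}{1-X^2}.
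\]
Equation \eqref{refl} can be written as $zg=1+\xi^{-1}-(\xi^{-1}-\xi)/(1-\xi r)$. Together with \eqref{cheb}, this shows that \eqref{comb} holds with $a=a_1(H)$. We need three rules.

(i) \emph{Averaging.} By Lemma 2,
\[
a_k\big(J(H_1,H_2;\xi^k)\big)=\tfrac12\big(a_{k+1}(H_1)+a_{k+1}(H_2)\big).
\]

(ii) \emph{A blank.} For $k<2W$ we have $a_k\big(S(\xi^{2W-k})\big)=0$.

(iii) \emph{A term.} For $k\ge2$, $0\le m\le W-k-3$ and $\chi=\pm1$, the network
\[
J\big(S(\chi\xi^{W+m-k-1}),\,S(\chi\xi^{W-m-k-1});\,-\xi^k\big)
\]
has $a_k=\chi c_m/2$. Indeed, writing $\alpha=\chi c_m/2$, Lemma 2 gives
\[
\frac{1}{1+\xi^kr}=\frac12\left(\frac{1}{1+\chi X\xi^m}+\frac{1}{1+\chi X\xi^{-m}}\right)
=\frac{1+X\alpha}{1+2X\alpha+X^2},
\]
and hence $1-\xi^kr=(1-X^2)/(1+X\alpha)$.

Now take the binary tree with internal nodes $(i,j)$, where $0\le i\le B$ and $1\le j\le W$, and with root $(0,1)$. The children of $(0,j)$ are $(0,j+1)$ and $(1,j)$. For $i\ge1$, the children of $(i,j)$ are $(i+1,j)$ and a leaf, which we call a slot. The positions $(0,W+1)$ and $(B+1,j)$ are also leaves. Give the root depth 1, so that $(i,j)$ has depth $i+j$. All depths are less than $2W$, and there are $B$ slots at each depth $k$ with $B+2\le k\le W$.

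Put the terms of $D_k$ into slots of depth $k$ using (iii), and put blanks at all other leaves. At an internal node of depth $k$, join the two children by a junction with $\omega=\xi^k$. By (i), a leaf of depth $k$ enters $a_1$ with weight $2^{1-k}$. Thus $a_1(H)=a$.

Assign to the node $(i,j)$ the root and the stub of its junction, together with the networks at those of its children that are leaves. This amounts to at most two junction roots and five stubs. Let $\varphi$ send these junction roots to $(i,j,0)$, and a stub vertex at distance $h$ from the root of its stub to $(i,j,h)$. The stated properties follow from Lemma 1. \hfill$\square$

\subsection{Drawing a comb in the cubic lattice}

Let $H$ be a comb and $N$ an even positive integer. Form $H'$ by adding positive pendant edges until every vertex of $H$ has degree 4. Replace each edge of $H'$ by a path of $N$ edges, one of which carries the original sign while the others are positive. Delete the free end of each pendant path, and call the result $H^{(N)}$.

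A chain of $N-1$ vertices has Green function $p_{N-2}/p_{N-1}$ at an end, and $1/p_{N-1}$ between its ends. Eliminating these chains from $z-A$ leaves the matrix $(R(z)-A_H)/p_{N-1}(z)$. Hence
\begin{equation}
g_{H^{(N)}}(z)=p_{N-1}(z)\,g_H\big(R(z)\big),\qquad R(z)=zp_{N-1}(z)-4p_{N-2}(z).
\label{subdiv}
\end{equation}
Finally, attach a path of $N/2$ positive edges, the \emph{lead}, to the root, and move the root to its free end. Denote this graph by $\widehat H$.

We use the familiar fact that in three dimensions the edges of a graph can be routed without crossings (cf.\ \cite{kb}). Here they must also have a common length which does not depend on the comb.

\noindent{\bf Lemma 4.} \emph{There is an absolute even constant $N_0$ with the following property. For every multiple $N\ge2N_0$ of $N_0$ there is an integer $b\ge2$ such that, for every comb $H$ of any width $B$, the double cover of $\widehat H$ is isomorphic to an induced subgraph of $\Z^3$. In this subgraph the two lifts of the root are $(0,1,0)$ and $(0,1,b)$, all other vertices have $x_2\ge2$, and $|x_1|$ is bounded in terms of $N$ and $B$ only.}

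\noindent{\it Proof.} Extend $\varphi$ to $H'$ by sending each pendant vertex to the image of its neighbor, and lift it to the double cover $G$ of $H'$. Tile $\R^3$ by unit cubes centered at integer points, and assign a vertex $v$ to the cube centered at $\varphi(v)$. A cube receives at most 200 vertices, so at most 800 edges of $G$ have to cross any face.

Fix 800 rational points in the interior of each face, in a periodic way. Give every crossing edge its own point, and cut it there into two half-edges. The cube centered at $(0,0,0)$ is empty. On the face which it shares with the cube centered at $(0,1,0)$, fix two rational interior points differing only in the third coordinate. They will be the free ends of the two leads.

In each cube we must now draw a graph of bounded size and of degree at most 5, with some vertices of degree 1 at prescribed points of the faces. Up to translation and relabeling there are finitely many such patterns, whatever the comb. Each can be drawn with axis-parallel polygonal arcs which have rational corners, meet only at common ends, and touch the boundary only at the prescribed points. To see this, place the vertices at distinct rational interior points, draw short disjoint initial segments for all arcs, and complete the arcs one at a time. Completion is always possible, because an open cube with finitely many segments removed is open and connected.

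An arc can be lengthened by any positive rational amount by inserting many small rectangular teeth near one of its points. We can therefore choose an integer $h$ and a drawing of each pattern in which half-edges and leads have length $h$, and uncut edges have length $2h$. Let $Q$ be a common denominator of all coordinates in these finitely many drawings, and put $N_0=2hQ$.

Dilating the assembled drawing by $Q$ gives a subgraph of $\Z^3$ in which the edges of $G$ are paths of length $N_0$. A further dilation by $N/N_0\ge2$ makes the length $N$. It also makes the subgraph induced, since two adjacent lattice points on the dilated grid lie on the same dilated edge, and at least one of them is interior to it. Delete the free ends of the pendant paths and translate. The assertions about the coordinates follow from the range of $\varphi$. \hfill$\square$

\section{Exact values of the Green function}

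From now on we fix $d\ge3$ and $\lambda\in{\cal K}_d$, and suppose for contradiction that
\begin{equation}
\lambda\text{ is not an eigenvalue of any finite induced subgraph of }\Z^d .
\label{hyp}
\end{equation}
Then $\lambda\ne0$. Let $t_1>\dots>t_n>0$ be the conjugates of $t=\lambda^2$, and put $\lambda_\sigma=\sqrt{t_\sigma}$. The spectrum of a bipartite graph is invariant under conjugation and under change of sign, so \eqref{hyp} holds for every $\lambda_\sigma$. In particular $\lambda_\sigma\neq2$, since 2 is an eigenvalue of the 4-cycle. By Kronecker's theorem, $\lambda_1>2$.

We regard the field $K=\Q(t)$ as a dense subset of $\R^n$, sending each element to the vector of its images under $t\mapsto t_\sigma$. Operations on vectors are coordinatewise. The \emph{value} of a rooted bipartite signed graph $H$ is the vector $\big(\lambda_\sigma g_H(\lambda_\sigma)\big)_{\sigma}$. It belongs to $K$ unless all its coordinates are infinite. By \eqref{rec}, attaching a new root by one edge changes the value by the map
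\[
M(f)=\frac{t}{t-f}.
\]
In each coordinate $M$ is a homeomorphism of the circle $\overline\R=\R\cup\{\infty\}$.

\subsection{Choice of the edge length}

We shall use the following remark twice. Let ${\cal R}$ be a subring of $K$ generated by an algebraic integer, let $u\in{\cal R}$, and let $D$ be a positive integer. Then
\begin{equation}
p_{k-1}(u)\in D{\cal R}\quad\text{for all multiples $k$ of some positive integer.}
\label{period}
\end{equation}
Indeed, the pair $(p_{k-1}(u),p_k(u))$ starts at $(0,1)$ and evolves by a permutation of the finite set $({\cal R}/D{\cal R})^2$.

For even $N$ the polynomial $R(z)$ in \eqref{subdiv} is even. It defines an element $R\in\Z[t]$ with coordinates $R_\sigma=R(\lambda_\sigma)$.

\noindent{\bf Lemma 5.} \emph{There is a multiple $N\ge2N_0$ of $N_0$ such that $\tau=R^2/2-2$ is an algebraic integer, $\Q(\tau)=K$, and $\tau_\sigma>2$ for all $\sigma$.}

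\noindent{\it Proof.} By \eqref{cheb}, $\lambda p_{N-1}(\lambda)=t\,p_{N/2-1}(t-2)$. So by \eqref{period} there is a multiple $N_1$ of $2N_0$ such that $R\in2\Z[t]$ whenever $N_1$ divides $N$. For these $N$ we have $\tau\in\Z[t]$.

If $\lambda_\sigma>2$, write $\lambda_\sigma=\rho_\sigma+\rho_\sigma^{-1}$ with $\rho_\sigma>1$. Then, as $N\to\infty$,
\[
R_\sigma=\frac{\rho_\sigma^2-3}{\rho_\sigma-\rho_\sigma^{-1}}\,\rho_\sigma^{N-1}+o(1).
\]
The coefficient is nonzero, because $\rho_\sigma^2=3$ would give $t_\sigma=16/3$, which is not an algebraic integer. If $\lambda_\sigma=2\cos\theta_\sigma<2$, then $R_\sigma$ is close to 4 whenever $e^{iN\theta_\sigma}$ is close to 1. By Dirichlet's approximation theorem this happens for all such $\sigma$ simultaneously, for arbitrarily large multiples $N$ of $N_1$.

We may thus arrange that $|R_\sigma|>3$ for all $\sigma$ and, since $\rho_1$ is the largest, that $|R_1|>|R_\sigma|$ for $\sigma\ne1$. The first inequality gives $\tau_\sigma>2$. The second shows that only one embedding of $K$ sends $\tau$ to $\tau_1$, so $\tau$ generates $K$. \hfill$\square$

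Fix this $N$, and put ${\cal O}=\Z[\tau]$. Define $\xi_\sigma\in(0,1)$ by $\xi_\sigma+\xi_\sigma^{-1}=\tau_\sigma$. This is the substitution $z=R_\sigma$ in \eqref{xi}, and $c_m,s_m$ become elements of ${\cal O}$.

\subsection{Digit expansions}

\noindent{\bf Lemma 6.} \emph{There are an integer $B\ge1$ and a number $\varepsilon>0$ such that, for all $W\ge B+2n+4$, every $a\in{\cal O}$ satisfying $|a_\sigma|\le\varepsilon\xi_\sigma^{-W}$ for all $\sigma$ is equal in $K$ to a $(B,W)$-expansion.}

\noindent{\it Proof.} As with ordinary positional expansions, the digits will be differences of successive roundings. The polynomial $\Phi(T)=\prod_\sigma(T^2-\tau_\sigma T+1)$ is monic, has integer coefficients and constant term 1, and has the $2n$ distinct roots $\xi_\sigma^{\pm1}$. So $T$ is a unit of ${\cal A}=\Z[T]/(\Phi)$, and
\[
\beta\mapsto(\beta',\beta''),\qquad \beta'_\sigma=\beta(\xi_\sigma),\quad \beta''_\sigma=\beta(\xi_\sigma^{-1}),
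\]
identifies ${\cal A}$ with a lattice of full rank in $\R^{2n}$. Let $C$ be its covering radius in the maximum norm. Put $\Tr\beta=\beta'+\beta''$, so that $\Tr T^m=c_{|m|}$. The group $\Tr{\cal A}$ is generated by $c_0,\dots,c_{2n-1}$, and $2{\cal O}\subset\Tr{\cal A}\subset{\cal O}$.

Let $k_*=W-2n-2$. For $B+1\le k\le k_*$ choose $\beta_k\in{\cal A}$ with
\begin{equation}
\|\beta_k'-2^k\xi^{W-k}a\|_\infty\le C,\qquad \|\beta''_k\|_\infty\le C .
\label{round}
\end{equation}
Once $B$ is fixed, we take $\varepsilon$ so small that $2^{B+1}\xi_\sigma^{-B-1}\varepsilon\le C$ for all $\sigma$. This allows the choice $\beta_{B+1}=0$.

In $\gamma_k=\beta_k-2T^{-1}\beta_{k-1}$ the main terms of \eqref{round} cancel. Hence $\gamma_k$ lies in a finite subset of ${\cal A}$ which does not depend on $a$, $W$, $k$ or $B$. Expand $\gamma_k$ in the basis $T^3,\dots,T^{2n+2}$ of ${\cal A}$. It follows that
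\[
D_k=\Tr\big(T^{k-W}\gamma_k\big),\qquad B+2\le k\le k_*,
\]
is a sum of at most $B_1$ terms $\pm c_m$ with $0\le m\le W-k-3$, where $B_1$ depends only on $\tau$. The sum of the $2^{-k}D_k$ telescopes:
\[
a-\sum_{k=B+2}^{k_*}2^{-k}D_k=2^{-k_*}E,\qquad E=2^{k_*}a-\Tr\big(T^{-2n-2}\beta_{k_*}\big).
\]
Here $E\in\Tr{\cal A}$, and $|E_\sigma|\le C\xi_\sigma^{-2n-2}+C$ by \eqref{round}. So $E$ also belongs to a finite set depending only on $\tau$. It is therefore a sum of at most $B_2$ terms $\pm c_m$ with $0\le m\le2n-1=W-k_*-3$, where $B_2$ depends only on $\tau$. Add $E$ to $D_{k_*}$ and take $B=B_1+B_2+1$. \hfill$\square$

\noindent{\bf Proposition 7.} \emph{There is a product $V=V_1\times\dots\times V_n$ of nonempty bounded open intervals such that every element of $K\cap V$ is the value of $\widehat H$ for some comb $H$ of width $B$.}

\noindent{\it Proof.} Let $F\in K$ satisfy
\begin{equation}
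|F_\sigma-1-\xi_\sigma|<\varepsilon\,(\xi_\sigma^{-1}-\xi_\sigma)\quad\text{for all }\sigma,
\label{box}
\end{equation}
and put $a=s_{W-1}+(1-F)s_W$. Since $\Q(\tau)=K$, there is a positive integer $D$ with $DF\in{\cal O}$. By \eqref{period}, there are arbitrarily large $W$ with $s_W\in D{\cal O}$, and for these $a\in{\cal O}$. Moreover,
\[
\xi_\sigma^Wa_\sigma\to\frac{1+\xi_\sigma-F_\sigma}{\xi_\sigma^{-1}-\xi_\sigma}\qquad(W\to\infty).
\]
Thus Lemma 6 applies for a suitable $W$. No coordinate of $s_W$ vanishes, so Lemma 3 gives a comb of width $B$ with $R_\sigma g_H(R_\sigma)=F_\sigma$ for all $\sigma$.

By \eqref{subdiv}, the value of $\widehat H$ is $M^{N/2}(\kappa F)$, where $\kappa=\lambda p_{N-1}(\lambda)/R\in K$. By \eqref{hyp}, $\kappa\neq0$. The map $F\mapsto M^{N/2}(\kappa F)$ is therefore an invertible M\"obius transformation with coefficients in $K$. It permutes $K\cup\{\infty\}$ and is a homeomorphism of $\overline\R$ in each coordinate. Take for $V$ any bounded open box inside the image of the box \eqref{box}. \hfill$\square$

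\section{From approximate to exact eigenvalues}

\subsection{Tubes with one open channel}

The box $V$ is small. We also need branches that respond strongly at one given energy $\lambda_\sigma$, and this is where the inequality $\lambda_\sigma<2d$ enters. Let $Y$ be a finite connected induced subgraph of $\Z^{d-1}$ with a marked vertex $y$. A \emph{tube} over $Y$ is the graph $Y\times\{1,\dots,L\}$ together with one more vertex $(y,0)$, which is the root. By \eqref{hyp}, its value is a finite element of $K$.

\noindent{\bf Lemma 8.} \emph{For each $\sigma$ there is a cross-section $Y_\sigma$ such that the $\sigma$-th coordinates of the values of the tubes over $Y_\sigma$ are dense in $\R$.}

\noindent{\it Proof.} The top eigenvalues of large boxes in $\Z^{d-1}$ tend to $2d-2>\lambda_\sigma-2$. Choose a nonempty induced subgraph $Y$ with the least number $m$ of vertices whose top eigenvalue $e_1$ exceeds $\lambda_\sigma-2$. It is connected by minimality. Let $e_1>e_2\ge\dots\ge e_m$ be its eigenvalues.

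If $m=1$, then $e_1=0$ and $0<\lambda_\sigma<2$. If $m\ge2$, deleting any vertex leaves top eigenvalue at most $\lambda_\sigma-2$, so $e_2\le\lambda_\sigma-2$ by interlacing. Delete a vertex at which the unit top eigenvector has an entry $u$ with $u^2\le1/m$. The Rayleigh quotient of the remaining vector gives
\[
\lambda_\sigma-2\ \ge\ e_1\frac{1-2u^2}{1-u^2}\ \ge\ e_1-\frac{e_1}{m-1}\ \ge\ e_1-1 .
\]
In both cases $\lambda_\sigma-e_1=2\cos\theta$ with $0<\theta<\pi/2$, while $\lambda_\sigma-e_j\ge2$ for $j\ge2$. The ratio $\theta/\pi$ is irrational. Otherwise $\lambda_\sigma$ would be an eigenvalue of some $Y\times\{1,\dots,L\}$, contrary to \eqref{hyp}.

Separating variables, we find that the Green function of $Y\times\{1,\dots,L\}$ at the vertex $(y,1)$ and energy $\lambda_\sigma$ equals
\[
w_1\big(\cos\theta-\sin\theta\,\cot((L+1)\theta)\big)+\sum_{j\ge2}w_j\,\frac{p_{L-1}(\lambda_\sigma-e_j)}{p_L(\lambda_\sigma-e_j)} .
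\]
Here $w_j$ is the squared entry at $y$ of the $j$-th unit eigenvector of $Y$, and $w_1>0$ by the Perron--Frobenius theorem. As $L\to\infty$ the sum over $j\ge2$ converges, while the first term has every real number as a limit point. Adding the root applies the homeomorphism $M$, which preserves density. \hfill$\square$

\subsection{A chain with side branches}

Call a \emph{branch} either a tube over one of $Y_1,\dots,Y_n$, or a graph $\widehat H$ supplied by Proposition 7. A \emph{decorated chain} is a path made of finitely many consecutive blocks of $\ell$ vertices, in which the first vertex of each block is joined to the root of its own branch. These edges and those of the path are positive. The root is the last vertex of the path.

We claim that, for a sufficiently large fixed $\ell$, the double cover of every decorated chain is an induced subgraph of $\Z^d$. Place the two lifts of the path on the lines $\{(x,0,0)\}$ and $\{(x,0,b)\}$ in $\Z^3\subset\Z^d$, with $b$ as in Lemma 4. For a branch $\widehat H$ at position $x$, translate the drawing of Lemma 4 by $(x,0,0)$. A tube lifts to two disjoint copies. Put their roots at $(x,0,-1)$ and $(x,0,b+1)$, and let them run away from the lines in the two directions of the third axis.

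In both cases the only contacts with the lines are the two required edges. The extent of a branch along the first axis is bounded in terms of $N$, $B$ and the $Y_\sigma$. So different branches neither meet nor touch when $\ell$ is large. This proves the claim, and we fix such an $\ell$.

By \eqref{hyp}, every decorated chain now has a finite value. Let ${\cal S}\subset K$ be the set of these values, including 0 for the empty chain. By \eqref{rec}, appending a block whose branch has value $v$ acts on ${\cal S}$ by
\begin{equation}
\Psi_v(f)=P(f+v),\qquad P=M^\ell .
\label{block}
\end{equation}
The vector $P(\infty)=M^{\ell-1}(0)$ is the value of a bare path, so it is finite by \eqref{hyp}. Consequently $f_*=P^{-1}(\infty)$ is a finite element of $K$. We write $P_\sigma$ for the action of $P$ in the $\sigma$-th coordinate.

\noindent{\bf Lemma 9.} \emph{The set ${\cal S}$ is dense in $\overline\R^{\,n}$.}

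\noindent{\it Proof.} The closure $\overline{\cal S}$ is mapped into itself by $\Psi_v$ when $v$ is the value of a tube over some $Y_\sigma$. The same holds for every $v\in V$, by Proposition 7, the density of $K\cap V$ in $V$, and the joint continuity of \eqref{block} in $f$ and $v$.

Call a product $U_1\times\dots\times U_n$ of nonempty open subsets of $\overline\R$ \emph{attainable} if it lies in $\overline{\cal S}$. The product $\prod_\sigma P_\sigma(V_\sigma)$ is attainable, since $0\in{\cal S}$. Two operations preserve attainability:

(a) applying $\Psi_v$, where $v$ is the value of a tube over some $Y_\sigma$;

(b) replacing every factor $U_\sigma$ by $P_\sigma(U_\sigma+V_\sigma)$, which is the union of the images over all $v\in V$.

\noindent Under both operations, a factor equal to $\overline\R$ stays equal to $\overline\R$. It therefore suffices to show that they can turn any one factor $U_\sigma$ into $\overline\R$.

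By Lemma 8, choose a tube with $(f_*)_\sigma-v_\sigma\in U_\sigma$ and apply (a). The new $\sigma$-th factor contains $\infty$, so its complement $Z$ is a compact subset of $\R$. Next apply (a) with a tube for which $v_\sigma$ is very large. The complement becomes $P_\sigma(Z+v_\sigma)$, which lies in an arbitrarily short interval around the finite point $P_\sigma(\infty)$. Make this interval shorter than $V_\sigma$. Then the current factor $U_\sigma$ contains $\infty$ and meets $x-V_\sigma$ for every real $x$. Thus $U_\sigma+V_\sigma=\overline\R$, and operation (b) finishes the argument. \hfill$\square$

\noindent{\it Proof of Theorem 1.} By Lemma 9 there is $f\in{\cal S}$ with $v=f_*-f\in V$. Both $f_*$ and $f$ belong to $K$, so by Proposition 7 the vector $v$ is exactly the value of a branch. Appending this branch gives a decorated chain with value
\[
\Psi_v(f)=P(f_*)=\infty .
\]
This is impossible, since every decorated chain has a finite value. Hence \eqref{hyp} is false. \hfill$\square$

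\section{Discussion}

\subsection{Arithmetic of the peaks}

The Farey set of \cite{akn} and the peaks in dimensions $d\ge3$ obey the same rule: an algebraic integer carries a peak exactly when all its conjugates lie inside the band of the undiluted lattice. The rule depends neither on $q$ nor on whether sites or bonds are removed. For example, $\sqrt{35}$ is a peak on the cubic lattice. The number $4-\sqrt5\approx1.76$ is not, because its conjugate exceeds 6, but it is a peak for every $d\ge4$. As $d$ grows, the sets ${\cal K}_d$ increase to the set of peaks of the Erd\H{o}s--R\'enyi ensemble.

The result also applies to an operator without disorder. Let $\Gamma$ be a nontrivial finite group. Lehner, Neuhauser and Woess \cite[Theorem 1.5]{lnw} proved that the spectral measure of the simple switch--walk--switch random walk on the lamplighter group $\Gamma\wr\Z^d$ is the averaged spectral measure of $A/2d$ for site percolation with $q=1/|\Gamma|$. By Theorem 2, for $d\ge3$ its atoms are exactly the numbers $\lambda/2d$ with $\lambda\in{\cal K}_d$.

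\subsection{Open questions}

The third dimension is used to draw the comb and, more essentially, its double cover, which supplies the negative edge of each junction. Our argument does not apply to the square lattice, and we do not know whether every element of ${\cal K}_2$ is a peak there.

Theorem 2 gives the positions of the peaks but no estimate of their heights. For linear chains the height is an explicit function of the denominator of a Farey fraction, and this underlies the connection with the Dedekind $\eta$-function proposed in \cite{akn}. A first step in higher dimensions would be to estimate the size of the smallest cluster with eigenvalue $\lambda$ in terms of the degree of $\lambda$ and the distance from its conjugates to the band edges.

\end{document}
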